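# THE DISCREPANCY STATISTIC FOR EXTREMAL INDEX ESTIMATION UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrepancy method of Markovich and Rodionov selects the threshold of an extremal index estimator by a Cramér–von Mises–Smirnov statistic built on the $k$ largest inter-exceedance times. Their limit theorem assumes that these times can be coupled with exponential order statistics. We derive the $\omega^2$ limit from a strong mixing condition, without any coupling assumption. For polynomial mixing rates the condition is optimal up to a logarithmic factor. We give necessary and sufficient conditions for tightness of the statistic. In particular, the $\omega^2$ limit requires $kp^2\to0$, where $p$ is the exceedance probability, and a lattice version of the statistic removes this restriction. For the intervals estimator we find parameter-free limit laws when $k$ is proportional to the number $L$ of inter-exceedance times, including the choice $k=\lfloor\widehat\theta L\rfloor$ recommended in practice.

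**Keywords:** Extremal index; Discrepancy method; Cramér–von Mises–Smirnov statistic; Inter-exceedance times; Strong mixing

## 1 Introduction

Let $\{X_j\}_{j\in\mathbb Z}$ be a strictly stationary sequence with distribution function $F$, and let $M_t=\max\{X_1,\dots,X_t\}$. The extremal index $\theta\in(0,1]$ describes the clustering of high values: $P\{M_t\le u\}\to e^{-\theta\tau}$ when $t\to\infty$ and $t(1-F(u))\to\tau$ (Leadbetter et al. 1983). Most estimators of $\theta$ depend on a threshold, which has to be chosen from the data.

Let $S_1<\dots<S_N$ be the times at which $X_1,\dots,X_n$ exceed a threshold $u_n$, and put $L=N-1$. We call the inter-exceedance times $T_i=S_{i+1}-S_i$ *gaps* and denote their order statistics by $T_{1,L}\le\dots\le T_{L,L}$. For an estimate $\widehat\theta>0$ and $k<L$ put
$$\widehat\lambda=\widehat\theta N/n,\qquad T^*=T_{L-k,L},\qquad y_i=\exp\{-\widehat\lambda(T_{L-i,L}-T^*)\}.$$
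Markovich and Rodionov (2020), cited below as MR with the numbering of the arXiv version, choose the threshold by comparing
$$\widetilde\omega_L^2(\widehat\theta)=\sum_{i=0}^{k-1}\Big(y_i-\frac{i+0.5}{k}\Big)^2+\frac1{12k}\tag{1.1}$$
with the mode or a quantile of $\xi=\int_0^1B^2(s)\,ds$. Here $B$ is a Brownian bridge, so $\xi$ has the limit law of the Cramér–von Mises–Smirnov (C-M-S) statistic.

The main result of MR, their Theorem 3, states that $\widetilde\omega_L^2(\widehat\theta)\to^d\xi$. Besides the conditions of Ferro and Segers (2003), it assumes that $\sqrt{m_n}(\widehat\theta-\theta)$ has a nondegenerate limit with $k=o(m_n)$ and $(\ln L)^2=o(m_n)$. It also assumes that there are independent exponential variables $E_1,\dots,E_l$ with mean $1/\theta$, $l=\lfloor\theta L\rfloor$, such that
$$(N/n)\,T_{L-k,L}-E_{l-k,l}=o_P(k^{-1/2})\qquad\text{for }k\to\infty,\ k=o(L).\tag{1.2}$$
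Hypothesis (1.2) contains the whole passage from a dependent sequence to an independent exponential sample, and MR do not verify it for any process. They also leave open the case where $k$ is of order $m_n$ (their Remark 3). Yet their simulations favour $k=\lfloor\widehat\theta L\rfloor$, which belongs to this case.

Rodionov (2021) studies the statistic when $k/L$ has a positive limit. Robert (2009) proves central limit theorems for functions of the whole sample of gaps and for the intervals estimator. We know of no earlier derivation of the limit of (1.1) from a mixing condition. Exponential approximations of hitting and return times under mixing are given by Abadi and Vergne (2009) and Abadi and Saussol (2011), and for dynamical systems by Keller (2012). The bounds under mixing contain the probability of an exceedance within one mixing lag, which is too large an error for our purpose. For 1-dependent sequences Haiman (1999) obtained finer approximations from an inclusion–exclusion recursion; see also Amărioarei (2012). Our starting point is a version of his recursion for strongly mixing sequences.

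Section 2 gives the conditions and two lemmas. Section 3 contains the main results: long gaps are automatically geometric to the required accuracy (Theorem 1), the limit theorem holds without (1.2) (Theorem 2), and the limit laws for $k$ of order $L$ are identified (Theorem 3). Section 4 discusses models and shows that the mixing condition is nearly optimal (Theorem 4). Section 5 contains the proofs. As in Theorem 3 of MR, the threshold $u_n$ is deterministic.

## 2 Important auxiliary results

Put $p=1-F(u_n)$, $v=np$, $\ell=\ln v$ and $I_j=\mathbf 1\{X_j>u_n\}$. For integers $t\ge0$ let
$$H(t)=P\{I_1=\dots=I_t=0\},\qquad g(t)=P\{I_0=1,\ I_1=\dots=I_t=0\}=H(t)-H(t+1),$$
and let $K(t)=\#\{i\le L:T_i>t\}$.

**Definition 1.** The strong mixing coefficient $\alpha_n(q)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma(I_j,\,j\le0)$ and $A'\in\sigma(I_j,\,j\ge q)$.

We use two conditions.

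**(C1)** $p\to0$, $v\to\infty$, and there are integers $r_n$ with $r_np\to\tau\in(0,\infty)$ and $H(r_n)\to e^{-\theta\tau}$, where $\theta\in(0,1]$.

**(C2)** There are integers $q=q_n\ge1$ with $qp\ell=O(1)$ and $v\ell^3\alpha_n(q)\to0$.

Condition (C1) is the extremal index assumption of Ferro and Segers (2003), together with a growing expected number of exceedances. Condition (C2) is our only assumption on long-range dependence.

**Lemma 1** (Volkonskii and Rozanov 1959). *Let $J_1,\dots,J_M$ be finite intervals of integers at distance at least $q$ from one another. Let $f_i$ be a complex function of $(I_j)_{j\in J_i}$ with $|f_i|\le1$. Then $|E\prod f_i-\prod Ef_i|\le16M\alpha_n(q)$.*

The next lemma combines this inequality with the Gaussian representation of Schoenberg (1938). Its bound does not depend on the dimension.

**Lemma 2.** *With $J_i$ as above, let $V_i$ be a centred function of $(I_j)_{j\in J_i}$ with values in a real Hilbert space. Then*
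$$E\big(1-e^{-\|\sum V_i\|^2/2}\big)\le\tfrac12\sum E\|V_i\|^2+16M\alpha_n(q).$$

*Proof.* All values of the $V_i$ lie in a finite-dimensional subspace. There $e^{-\|x\|^2/2}$ is the characteristic function of a standard Gaussian vector. By Lemma 1 and Fubini's theorem, replacing the $V_i$ by independent copies changes the left side by at most $16M\alpha_n(q)$. For independent copies use $1-e^{-x}\le x$. ∎

## 3 Main results: limit laws of the normalized Cramér–von Mises–Smirnov statistic

### 3.1 The distribution of long inter-exceedance times

Define
$$\lambda=\lambda_n=\frac1{r_n}\ln\frac{H(r_n)}{H(2r_n)},\qquad c_n=\frac{H(r_n)^2}{H(2r_n)},\qquad \mu(t)=nc_n(1-e^{-\lambda})e^{-\lambda t}.$$
The ratio $\theta_n=\lambda/p$ is the extremal index at the finite level $u_n$.

**Theorem 1.** *Under (C1) and (C2), $\theta_n\to\theta$ and $c_n\to1$. Moreover, there are integers $t_n=o(1/p)$ such that*
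$$\sup_{t\ge t_n}|H(t)-c_ne^{-\lambda t}|=o(1/v),\qquad \Delta_n:=\sup_{t\ge t_n}\big|\sqrt{ng(t)}-\sqrt{\mu(t)}\big|\to0.\tag{3.1}$$

Up to a boundary term, $ng(t)$ is the mean of $K(t)$. So the bias of the geometric model is negligible against the standard deviation of $K(t)$, however slowly $\theta_n$ converges.

### 3.2 The statistic with an arbitrary estimator of $\theta$

The gaps are integers, while (1.1) compares them with a continuous law. We therefore also consider a lattice version, in the spirit of Choulakian et al. (1994):
$$\overline\omega_L^2(\widehat\theta)=\frac{1-e^{-\widehat\lambda}}{k}\sum_{j\ge0}\big(K(T^*+j)-K(T^*)e^{-\widehat\lambda j}\big)^2e^{-\widehat\lambda j}.$$

**Theorem 2.** *Assume (C1) and (C2). Let $k_n\to\infty$ with $\limsup k_n/v<\theta$, and let $k=k_n+O_P(\sqrt{k_n})$ be a possibly random integer. Then $P\{k<L\}\to1$, and there are random elements $B_n\to^dB$ in $L^2[0,1]$ such that the following holds for every estimator $\widehat\theta>0$, with*
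$$\zeta_n=\sqrt{k_n}\,(\widehat\lambda/\lambda-1).$$

*(i) If $k_np^2\to0$ and $\zeta_n=O_P(1)$, then*
$$\widetilde\omega_L^2(\widehat\theta)=\int_0^1\big(B_n(s)-\zeta_n\,s\ln s\big)^2ds+o_P(1).\tag{3.2}$$
*In particular, $\widetilde\omega_L^2(\widehat\theta)\to^d\xi$ if $\zeta_n\to^P0$.*

*(ii) If $\zeta_n=O_P(1)$, then (3.2) holds for $\overline\omega_L^2(\widehat\theta)$ with no condition on $k_np^2$.*

*(iii) $\widetilde\omega_L^2(\widehat\theta)=O_P(1)$ if and only if $k_np^2=O(1)$ and $\zeta_n=O_P(1)$. If $\widetilde\omega_L^2(\widehat\theta)\to^d\xi$, then $k_np^2\to0$.*

The term $\zeta_ns\ln s$ is the drift caused by an estimated scale, as in Durbin (1973).

**Remark 1.** Suppose that $\operatorname{Var}N=O(v)$ and $k_n=o(v)$. Then $\zeta_n\to^P0$ is equivalent to $\sqrt{k_n}(\widehat\theta-\theta_n)\to^P0$, and the choices $k=\lfloor\sqrt L\rfloor$ and $k=\lfloor(\ln L)^2\rfloor$ of MR are admissible. The centring at $\theta_n$ is essential. By (iii), the statistic evaluated at the true $\theta$ is not tight if $\sqrt{k_n}|\theta_n-\theta|\to\infty$.

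**Remark 2.** The hypotheses of MR and ours are not nested: (C2) is a mixing rate, and it takes the place of (1.2). Theorem 4 shows that such a rate cannot be dispensed with. The condition $(\ln L)^2=o(m_n)$ is unnecessary in either setting. Indeed, $|y^\beta-y|\le|\ln\beta|/e$ for $y\in(0,1]$, so $|\widetilde\omega_L(\widehat\theta)-\widetilde\omega_L(\theta)|\le\sqrt k\,|\ln(\widehat\theta/\theta)|/e$.

The condition on the estimator can always be met when $k_n=o(v)$.

**Corollary 1.** *Assume (C1) and (C2), and take integers with $k\to\infty$, $k=o(k')$ and $k'=o(v)$. Put $T'=T_{L-2k',L}$, $T''=T_{L-k',L}$ and*
$$\widehat\theta=\frac nN\cdot\frac{\ln(K(T')/K(T''))}{T''-T'}.$$
*Then $\overline\omega_L^2(\widehat\theta)\to^d\xi$. The same holds for $\widetilde\omega_L^2(\widehat\theta)$ if and only if $kp^2\to0$.*

**Corollary 2.** *In the setting of Theorem 2, let $k_np^2=O(1)$. Then $\zeta_n\mathbf 1\{\widetilde\omega_L^2(\widehat\theta)\le\delta\}=O_P(1)$ for every $\delta>0$.*

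Thus, if a threshold is selected among finitely many such sequences by the discrepancy equation or inequality, the selected $\widehat\lambda$ has relative error $O_P(k^{-1/2})$. Corollary 1 of MR has the exponent $1/2-\varepsilon$, but is centred at $\theta$.

### 3.3 The choice of $k$ for the intervals estimator

The intervals estimator of Ferro and Segers (2003) is
$$\widehat\theta_I=\frac{2\big(\sum_{i=1}^L(T_i-1)\big)^2}{L\sum_{i=1}^L(T_i-1)(T_i-2)}.$$
We omit its usual truncation at 1. In the setting below the truncation is asymptotically inactive if $\theta<1$ and $N/v\to^P1$. This estimator also uses the short gaps, so we need one more condition.

**(C3)** There are integers $q'=q_n'\ge1$ with $\sqrt{k_n}\,q'p\to0$ and $k_n\alpha_n(q')\to0$.

Let $W$ be a centred continuous Gaussian process on $(0,1]$ with covariance $\min(s,s')+ss'\ln(ss')$, and let $\zeta=\int_0^1W(s)s^{-1}\ln s\,ds$. Put $\xi_0=\xi$ and
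$$\xi_\rho=\int_0^1\Big(\frac{W(\rho s)-sW(\rho)}{\sqrt\rho}-\sqrt\rho\,\zeta\,s\ln s\Big)^2ds,\qquad0<\rho<1,$$
$$\xi_*=\int_0^1\big(W(s)-s\max\{W(1),\zeta\}-\zeta\,s\ln s\big)^2ds.$$

**Theorem 3.** *Assume (C1) and (C2).*

*(i) Let $k_n\to\infty$, $k_n/(\theta v)\to\rho\in[0,1)$ and $k=k_n+O_P(\sqrt{k_n})$. If (C3) holds, then $\widetilde\omega_L^2(\widehat\theta_I)\to^d\xi_\rho$.*

*(ii) Let $\theta<1$ and $N/v\to^P1$, and let (C3) hold with $k_n=v$. Then for $k=\lfloor\widehat\theta_IL\rfloor$ we have $\widetilde\omega_L^2(\widehat\theta_I)\to^d\xi_*$.*

*The means are $E\xi_\rho=\frac16+\frac{2\rho}{27}(1+2\ln\rho)$ for $0<\rho<1$, and $E\xi_*=\frac29$.*

**Remark 3.** Since $E\xi=1/6$, the classical $\omega^2$ quantiles do not calibrate the choice $k=\lfloor\widehat\theta_IL\rfloor$. The correct law is that of $\xi_*$, which does not depend on the process. Note also that Theorem 3 imposes no rate on $\theta_n-\theta$, so the statistic does not detect this bias.

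## 4 Models and sharpness of the mixing condition

Let $\alpha(q)\ge\alpha_n(q)$ be the strong mixing coefficient of $\{X_j\}$ itself.

- For $m$-dependent sequences, such as the MM and MA(2) models of MR, (C2) holds if $p\ln n=O(1)$. Condition (C3) reduces to the necessary condition $k_np^2\to0$.
- If $\alpha(q)$ decays geometrically, (C2) holds if $p\ln^2n=O(1)$, and (C3) holds if $k_np^2\ln^2k_n\to0$.
- If $\alpha(q)=O(q^{-\kappa})$, take $q=\lceil1/(p\ell)\rceil$. Then (C2) holds if
$$np^{1+\kappa}(\ln n)^{3+\kappa}\to0.\tag{4.1}$$

Only the power of the logarithm in (4.1) can be improved.

**Theorem 4.** *For every $\kappa>0$ there is a stationary sequence with continuous $F$, $\theta=1$ and $\alpha(q)=O(q^{-\kappa})$ which has the following property. Suppose that $p\to0$ and $np^{1+\kappa}(\ln n)^{-1-\kappa}\to\infty$. Then (C1) holds, but there are integers $k\to\infty$ with $kp^2\to0$, $k=o(v)$ and*
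$$\inf_{\vartheta>0}\widetilde\omega_L^2(\vartheta)\to^P\infty.$$

## 5 Proofs

Inequalities are asserted for large $n$, and $C$ denotes constants. Intervals of time are sets of integers. In Sections 5.1–5.4 we assume (C1) and (C2). We increase $q$, if necessary, so that $qp\asymp1/\ell$, and write $\alpha=\alpha_n(q)$. Then $(n/q)\alpha\to0$. Hence the last terms in Lemmas 1 and 2 are negligible whenever $M=O(n/q)$.

### 5.1 Proof of Theorem 1

Put $\sigma=(2qp)^{1/2}\to0$ and $\bar\alpha=\max(\alpha,v^{-2})$. Let $J$ be the least integer with $\sigma^J\le\bar\alpha$, and put $\epsilon=J\bar\alpha$. Then $J=o(\ell)$ and $\ell\epsilon=o(1/v)$.

*Step 1: a recursion.* Fix an integer $h\in[q,2q]$. Let $a_j$ be the indicator of an exceedance in $((j-1)h,jh]$, and let $w_j=E(a_1\cdots a_j)$, $w_0=1$. We have $w_1\le\sigma^2$ and $w_{j+2}\le\sigma^2w_j+\bar\alpha$. Therefore $w_j\le\sigma^j+2\bar\alpha$, which gives $w_j\le3\sigma^j$ for $j<J$ and $w_J\le3\bar\alpha$.

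Fix $t\ge0$ and put $H_i=H(t+ih)$. For $i\ge J$ let $b_j$ be the indicator of no exceedance in $(jh,t+ih]$. Iterating $b_j=b_{j+1}-a_{j+1}b_{j+1}$, we obtain
$$b_0=\sum_{j=0}^{J-1}(-1)^ja_1\cdots a_j\,b_{j+1}+(-1)^Ja_1\cdots a_J\,b_J.$$
In each term of the sum, a whole block separates $a_1\cdots a_j$ from $b_{j+1}$. Taking expectations gives
$$\Big|H_i-\sum_{j=0}^{J-1}(-1)^jw_jH_{i-1-j}\Big|\le4\epsilon,\qquad i\ge J.\tag{5.1}$$

The function $\sum_{j<J}(-1)^jw_jz^{-j}-z$ is positive at $z=1/2$. It is nonpositive at $z=1$, because $w_j$ is nonincreasing. Let $z=z(h)\in[1/2,1]$ be a root, and put $D_i=H_i-zH_{i-1}$, so that $|D_i|\le1$. Substituting
$$H_{i-1-j}=z^{-j}H_{i-1}-\sum_{l=1}^jz^{l-j-1}D_{i-l}$$
into (5.1) yields
$$|D_i|\le4\epsilon+12\sum_{l=1}^{J-1}\sigma^l|D_{i-l}|,\qquad i\ge J.$$
Once $12\sum_{l\ge1}\sigma^{l/2}\le1/2$, induction gives $|D_i|\le8\epsilon+\sigma^{(i-J)/2}$ for all $i\ge1$. In particular $|D_{3J}|\le9\epsilon$. Put $t_*=6Jq=o(1/p)$. Since $t$ was arbitrary,
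$$|H(t+h)-z(h)H(t)|\le9\epsilon,\qquad t\ge t_*,\quad q\le h\le2q.\tag{5.2}$$

*Step 2: the rate does not depend on the block length.* For $0\le h\le q$ and $t\ge t_*$, two applications of (5.2) give $z(q)H(t+h)=z(q+h)H(t)+O(\epsilon)$. Also $H(t_*+2q)\ge1-(t_*+2q)p\to1$. Evaluating at $t=t_*$ identifies the multipliers. With $f(h)=H(t_*+h)/H(t_*)$ we get, uniformly,
$$H(t+h)=f(h)H(t)+O(\epsilon),\qquad t\ge t_*,\quad0\le h\le2q.\tag{5.3}$$

Define $\lambda'\ge0$ by $f(q)=e^{-\lambda'q}$, and put $d(h)=\ln f(h)+\lambda'h$. Then $d(q)=0$, and $d(h+h')=d(h)+d(h')+O(\epsilon)$ for $h,h'\le q$. So for $h\le q$, the number $2d(h)$ equals $d(2h)$ if $2h\le q$ and $d(2h-q)$ otherwise, up to $O(\epsilon)$. Taking the maximum over $h$ shows that $\max_{h\le q}|d(h)|=O(\epsilon)$. Iterating (5.3), we obtain
$$\big|H(t)-H(t_*)e^{-\lambda'(t-t_*)}\big|\le C\epsilon\sum_{0\le j\le t/q}e^{-\lambda'qj},\qquad t\ge t_*.$$

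At $t=r_n$ the right side is $O(\ell\epsilon)$, so (C1) implies $\lambda'/p\to\theta$. It follows that the right side is $O(\ell\epsilon)=o(1/v)$ for all $t$. Thus $H(t)=c'e^{-\lambda't}+o(1/v)$ uniformly in $t\ge t_*$, with $c'\to1$. Taking $t=r_n$ and $t=2r_n$ gives $c_n=c'+o(1/v)$ and $\lambda/\lambda'=1+o(1/v)$. This proves the first relation in (3.1) and the limits of $\theta_n$ and $c_n$.

*Step 3: differences.* Choose positive $\varepsilon\to0$ such that $|H(t)-c_ne^{-\lambda t}|\le\varepsilon^2/v$ for $t\ge t_*$. Put $t_n=t_*+\lceil\sqrt\varepsilon/p\rceil$. Since $g$ is nonincreasing,
$$H(t)-H(t+h)\le hg(t)\le H(t-h+1)-H(t+1).$$
Hence, for $t\ge t_n$ and $1\le h\le\lceil\sqrt\varepsilon/p\rceil$,
$$|ng(t)-\mu(t)|\le Cp(h-1)\mu(t)+2\varepsilon^2/(ph).$$
If $\mu(t)\ge\varepsilon$, the choice $h=\lceil\varepsilon/(p\sqrt{\mu(t)})\rceil$ bounds this by $C\varepsilon\sqrt{\mu(t)}$. If $\mu(t)<\varepsilon$, the choice $h=\lceil\sqrt\varepsilon/p\rceil$ gives $ng(t)\le C\varepsilon$. In both cases $|\sqrt{ng(t)}-\sqrt{\mu(t)}|\le C\sqrt\varepsilon$. ∎

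From now on we enlarge $t_n$ so that $t_n\ge4q$ and (3.1) holds with the suprema taken over $t\ge t_n-3q$. We write $\Lambda=n\lambda$, so that $\Lambda\sim\theta v\sim\mu(0)$.

### 5.2 The empirical process of long gaps

Let $\mathbb H=L^2((0,1],s^{-3/2}ds)$. For an integer $a\ge t_n$ put
$$m=\mu(a),\qquad Z(t)=\frac{K(t)-\mu(t)}{\sqrt m},\qquad t(s)=a+\lfloor\lambda^{-1}\ln(1/s)\rfloor,\qquad W_n(s)=Z(t(s)).$$
Note that $ms\le\mu(t(s))\le mse^\lambda$.

**Lemma 3.** *Let $m\to\infty$ and $m/\Lambda\to\rho\in[0,1]$. Let $W^{(\rho)}$ be a centred continuous Gaussian process on $(0,1]$ with covariance*
$$R(s,s')=\min(s,s')+\rho ss'\ln(\rho^2ss'),$$
*where the last term is zero if $\rho=0$. Then for every $s_0\in(0,1]$,*
$$(W_n,W_n(s_0))\to^d(W^{(\rho)},W^{(\rho)}(s_0))\quad\text{in }\mathbb H\times\mathbb R.$$
*Moreover, $W_n(s_n)-W_n(s_0)\to^P0$ for every deterministic sequence $s_n\to s_0$ in $(0,1]$.*

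*Proof. Step 1: truncation.* Choose $\eta\to0$ so slowly that
$$\eta\ge\max(m^{-1/4},1/\ell),\qquad\Delta_n^2=o(\eta),\qquad v\ell^3\alpha=o(\eta^2).$$
Let $b$ be the largest integer with $\mu(b)\ge\eta$. Then $b=O(\ell/p)$ and $P\{K(b)>0\}\le ng(b)\to0$. Uniformly in $a-3q\le t\le b$,
$$|ng(t)-\mu(t)|\le C\Delta_n\sqrt{\mu(t)}=o(\mu(t)).\tag{5.4}$$

Let $\chi_j(t)=I_j(1-I_{j+1})\cdots(1-I_{j+t})$. Then $E\chi_j(t)=g(t)$ and $0\le\sum_{j=1}^n\chi_j(t)-K(t)\le1$. Put
$$U_j(s)=m^{-1/2}\big(\chi_j(t(s))-g(t(s))\big)\mathbf 1\{t(s)\le b\}.$$
On the event $\{K(b)=0\}$,
$$\Big\|W_n-\sum_{j=1}^nU_j\Big\|_{\mathbb H}^2\le C\int_{\eta/(2m)}^1\Big(\frac1m+\Delta_n^2s\Big)\frac{ds}{s^{3/2}}+C\int_0^{\eta/m}ms^2\frac{ds}{s^{3/2}}\to0.$$
The difference also tends to zero uniformly on compact subsets of $(0,1]$. So it suffices to study $\sum U_j$.

*Step 2: covariances.* Put $h_1=q(\lceil b/q\rceil+1)$ and $h_2=\lceil1/\eta\rceil h_1$. Then $h_2=O(\ell/(p\eta))=O(\ell^2/p)=o(n)$. For $h\in\{h_1,h_2\}$ write
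$$\Sigma(t)=\sum_{j=1}^h\chi_j(t)=\sum_{i=1}^{h/q}\psi_i(t),\qquad\psi_i(t)=\sum_{j=(i-1)q+1}^{iq}\chi_j(t).$$
For $t\ge q$ the variable $\psi_i(t)$ is an indicator, and it is nonincreasing in $t$. For $a\le t,t'\le b$, the covariance of $\psi_i(t)$ and $\psi_{i+d}(t')$ is as follows.

- If $d=0$, it equals $qg(\max(t,t'))-q^2g(t)g(t')$.
- If $1\le d\le t/q-1$, the product of the two variables vanishes, so the covariance equals $-q^2g(t)g(t')$.
- If $d\ge t/q+2$, it is at most $\alpha$ in absolute value.
- For the at most three remaining $d$, it is $O(q^2g(t)g(t')+\alpha)$. Indeed, $\psi_i(t)\le\psi_i(t-3q)$, the latter variable is separated from $\psi_{i+d}(t')$ by at least $q$, and $g(t-3q)\sim g(t)$ by (5.4).

Summation gives
$$\frac1h\operatorname{Cov}(\Sigma(t),\Sigma(t'))=g(\max(t,t'))-(t+t')g(t)g(t')+O\Big(\Big(q+\frac{t^2+t'^2}h\Big)g(t)g(t')+\frac{h\alpha}{q^2}\Big).$$
Take $t=t(s)$ and $t'=t(s')$. By (5.4), $tg(t)=(1+o(1))\lambda te^{-\lambda t}=-\rho s\ln(\rho s)+o(1)$ uniformly, and this quantity is bounded. Also $qg(t)\le qp\to0$ and $nh\alpha/q^2=O(v\ell^3\alpha/\eta)=o(\eta)=o(\mu(t))$. Therefore, uniformly for $t(s),t(s')\le b$,
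$$\frac n{hm}\operatorname{Cov}\big(\Sigma(t(s)),\Sigma(t(s'))\big)=R(s,s')+\big(o(1)+O(b/h)\big)(s+s').\tag{5.5}$$
In particular, $R$ is nonnegative definite. It is locally Lipschitz and $R(s,s)\le s$, so $W^{(\rho)}$ exists and lies in $\mathbb H$.

*Step 3: blocks.* Split $[1,n]$ into alternating long and short intervals of lengths $h_2$ and $h_1$, and a remainder of length at most $2h_2$. The sums of $U_j$ over intervals of the same kind depend on sets of indices at distance at least $q$.

By (5.5), the variances at $s$ of the short sums add up to $O(sh_1/h_2)=o(s)$. By Lemma 2, their total tends to zero in probability, both in $\mathbb H$ and along any sequence of points. In the remainder, $\sum\chi_j(t)\le2h_2/q+1=O(\ell^3)$. So the remainder has variance $O(\ell^3h_2g(t(s))/m)=o(s)$ and is negligible too.

Let $V_i$ be the sums over the long intervals. By (5.5), $\sum_iEV_i(s)V_i(s')\to R(s,s')$ locally uniformly, and $\sum_iEV_i(s)^2\le Cs$. Moreover,
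$$\sup_s|V_i(s)|\le(h_2/a+1)/\sqrt m\to0.$$
To see the last limit, note that if $m\le\sqrt v$, then $\lambda a\ge\ell/3$ and $h_2/a=O(1/\eta)=O(m^{1/4})$. If $m>\sqrt v$, then $h_2/a=O(\ell^3)$. Lindeberg's theorem and Lemma 1 now give convergence of the finite-dimensional distributions of $\sum V_i$, also along convergent sequences of points. This proves the last assertion of the lemma.

Finally, let $(\Pi_Mf)(s)=f(\lceil Ms\rceil/M)\mathbf 1\{s>1/M\}$. By dominated convergence,
$$\lim_{n\to\infty}\sum_iE\|V_i-\Pi_MV_i\|_{\mathbb H}^2=E\|W^{(\rho)}-\Pi_MW^{(\rho)}\|_{\mathbb H}^2,$$
and the right side tends to zero as $M\to\infty$. By Lemma 2, $\sum(V_i-\Pi_MV_i)$ tends to zero in probability as first $n\to\infty$ and then $M\to\infty$. Together with the finite-dimensional convergence, this proves convergence in $\mathbb H\times\mathbb R$ (Billingsley 1999, Theorem 3.2). ∎

**Lemma 4.** *In the setting of Lemma 3, set $W_n=0$ on $(1,\infty)$. If $x_n\to^Px\in(0,1]$ and $\beta_n\to^P1$, then*
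$$\int_0^1\big(W_n(x_ns^{1/\beta_n})-W_n(xs)\big)^2ds\to^P0.$$

*Proof.* A change of variable shows that the operators $f\mapsto f(x's^{1/\beta})$ from $\mathbb H$ to $L^2[0,1]$ are uniformly bounded for $x'\in[x/2,2]$ and $\beta\in[1/2,2]$. As $(x',\beta)\to(x,1)$, they converge on continuous functions with compact support in $(0,1)$. Hence they converge uniformly on compact subsets of $\mathbb H$. The sequence $W_n$ is tight by Lemma 3. ∎

### 5.3 Proof of Theorem 2 and its corollaries

Put $\beta=\widehat\lambda/\lambda$ and $j(s)=\lfloor\widehat\lambda^{-1}\ln(1/s)\rfloor$. The number of $y_i$ smaller than $s\le1$ is $K(T^*+j(s))$. The usual integral form of the C-M-S statistic therefore gives
$$\widetilde\omega_L^2=\frac1k\int_0^1\big(K(T^*+j(s))-ks\big)^2ds.\tag{5.6}$$
The statistic $\overline\omega_L^2$ is the same integral with $ks$ replaced by $K(T^*)e^{-\widehat\lambda j(s)}$.

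*Step 1: the position of $T^*$.* Define the real number $t_0$ by $\mu(t_0)=k_n$. Then $\liminf\lambda t_0>0$. Put
$$d=1+1/(\lambda\sqrt{k_n}),\qquad a=\lfloor t_0-\sqrt{d/\lambda}\rfloor.$$
Since $\lambda d\to0$, we have $a\ge t_n$, $m\sim k_n$ and $(t_0-a)/d\to\infty$. Define $B_n(s)=W_n(s)-sW_n(1)$. Passing to subsequences, we may assume that $m/\Lambda$ converges, so that Lemma 3 applies. For every $\rho$, the process $W^{(\rho)}(s)-sW^{(\rho)}(1)$ has covariance $\min(s,s')-ss'$. Hence $B_n\to^dB$.

We claim that for every fixed $A$,
$$\max_{|t-t_0|\le Ad}|Z(t)-W_n(1)|\to^P0.\tag{5.7}$$
Fix $\varepsilon>0$ and cover the range by an integer grid with step $\max(1,\lfloor\varepsilon/(\lambda\sqrt{k_n})\rfloor)$. The grid has a bounded number of points, and at each of them Lemma 3 gives the claim. If there are integers between the grid points, the monotonicity of $K$ and $\mu$ adds an error of at most $C\varepsilon$ there. This proves (5.7).

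At $t=\lfloor t_0-Ad\rfloor$ we have $\mu(t)\ge k_n+A\sqrt{k_n}/2$, and at $t=\lceil t_0+Ad\rceil$ we have $\mu(t)\le k_n-A\sqrt{k_n}/2$. Also, $T^*\le t$ if and only if $K(t)\le k$. Letting $A$ be large, we conclude that $P\{k<L\}\to1$ and $T^*-t_0=O_P(d)$. Consequently,
$$\mu(T^*)/k_n\to^P1,\qquad Z(T^*)=W_n(1)+o_P(1),\qquad Z(T^*-1)=W_n(1)+o_P(1).\tag{5.8}$$

*Step 2: part (ii).* Let $\zeta_n=O_P(1)$. We have $s\le e^{-\widehat\lambda j(s)}\le se^{\widehat\lambda}$. Taylor's formula in $1/\beta$ gives, uniformly in $s$,
$$\sqrt{k_n}\big(e^{-\lambda j(s)}-e^{-\widehat\lambda j(s)}\big)=-\zeta_ns\ln s+o_P(1).\tag{5.9}$$
With $x_n=e^{-\lambda(T^*-a)}\to^P1$ we have
$$Z(T^*+j(s))=W_n(x_ns^{1/\beta})\qquad\text{whenever }T^*+j(s)\ge a.\tag{5.10}$$
Here $T^*\ge a$ with probability tending to one. Now write
$$K(T^*+j)-K(T^*)e^{-\widehat\lambda j}=\sqrt m\big(Z(T^*+j)-Z(T^*)e^{-\widehat\lambda j}\big)+\mu(T^*)\big(e^{-\lambda j}-e^{-\widehat\lambda j}\big).$$
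Put $j=j(s)$ and divide by $\sqrt k$. By (5.8)–(5.10) and Lemma 4, the result is $B_n(s)-\zeta_ns\ln s+o_P(1)$ in $L^2[0,1]$. This proves (ii).

*Step 3: part (i).* By (5.8),
$$0\le k-K(T^*)\le K(T^*-1)-K(T^*)=O_P(k_np)+o_P(\sqrt{k_n}).$$
The triangle inequality in (5.6) then shows that, if $\zeta_n=O_P(1)$,
$$|\widetilde\omega_L-\overline\omega_L|=O_P(\sqrt{k_n}\,p)+o_P(1).\tag{5.11}$$
This gives (i) and the sufficiency in (iii).

*Step 4: the necessity in (iii).* Let $y_i^0$ and $\omega_0^2$ be the quantities in (1.1) computed with $\lambda$ in place of $\widehat\lambda$. By (ii) and (5.11),
$$\omega_0=O_P(1+\sqrt{k_n}\,p)=o_P(\sqrt{k_n}).$$
So, with probability tending to one, at least $k/4$ of the $y_i^0$ lie in $[1/8,7/8]$. On this interval $|y^\beta-y|\ge\min(1,|\beta-1|)/C$. Since $y_i=(y_i^0)^\beta$, the triangle inequality gives, on the same event,
$$\sqrt k\,\min(1,|\beta-1|)\le C(\widetilde\omega_L+\omega_0).\tag{5.12}$$

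Next, $K(T^*+j(s))$ is constant on intervals of lengths $e^{-\widehat\lambda j}(1-e^{-\widehat\lambda})$, $j\ge0$. On an interval of length $x$, the squared $L^2$ distance from the identity function to the constants is $x^3/12$. So (5.6) implies
$$\widetilde\omega_L^2\ge\frac{k(1-e^{-\widehat\lambda})^3}{12(1-e^{-3\widehat\lambda})}\ge\frac{k(1-e^{-\widehat\lambda})^2}{36}.\tag{5.13}$$

Suppose that $\widetilde\omega_L^2=O_P(1)$. Then (5.12) gives $\beta\to^P1$, and (5.13) gives $\widetilde\omega_L^2\ge(\theta^2/36+o_P(1))k_np^2$. Thus $k_np^2=O(1)$. If the limit is $\xi$, then even $k_np^2\to0$, because $P\{\xi<\varepsilon\}>0$ for all $\varepsilon>0$. Finally, $\omega_0=O_P(1)$, and (5.12) yields $\zeta_n=O_P(1)$. ∎

*Proof of Corollary 1.* Apply (5.8) with $2k'$ and with $k'$ in place of $k$. We get $\lambda(T''-T')\to^P\ln2$ and
$$\ln\big(K(T')/K(T'')\big)=\lambda(T''-T')+O_P(1/\sqrt{k'}).$$
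Hence $\zeta_n=O_P(\sqrt{k/k'})\to^P0$, and Theorem 2 applies. ∎

*Proof of Corollary 2.* This follows from (5.12), since $\omega_0=O_P(1)$. ∎

### 5.4 Proof of Theorem 3

We now use Lemma 3 with $a=t_n$. Then $m\sim\Lambda$ and the limit process is $W$. The functional $\Psi(f)=\int_0^1f(s)s^{-1}\ln s\,ds$ is continuous on $\mathbb H$. Put
$$\gamma=q'p+\alpha_n(q')+1/v.$$
By (C3), $\sqrt{k_n}\,\gamma\to0$.

*Step 1: expansion of the estimator.* Shifting the second of two adjacent intervals by $q'$ shows that $|H(t+a)-H(t)H(a)|\le2q'p+\alpha_n(q')$ for all $t\ge0$. Together with (3.1) this gives
$$c_n=1+O(\gamma),\qquad\sup_{t\ge0}|H(t)-c_ne^{-\lambda t}|=O(\gamma).\tag{5.14}$$

Let $Q=\frac12\sum_i(T_i-1)(T_i-2)=\sum_{t\ge1}(t-1)K(t)$. By (3.1), $S_1$ and $n-S_N$ are $O_P(1/p)$. Also $L=O_P(v)$ and $L\ge K(a)=\Lambda(1+o_P(1))$. Since $\sum(T_i-1)=S_N-S_1-L$, we obtain
$$\widehat\lambda=\frac NL\cdot\frac{(S_N-S_1-L)^2}{nQ}=\frac nQ\,(1+O_P(\gamma)).$$

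We split $Q$ into three parts. The deterministic part is
$$\sum_{t\ge1}(t-1)\mu(t)=\frac{nc_ne^{-2\lambda}}{1-e^{-\lambda}}=\frac n\lambda(1+O(\gamma)).$$
Since $\lambda(t(s)-1)=-\ln s+o(1)$ uniformly, the centred part with $t\ge a$ is
$$\sum_{t\ge a}(t-1)(K(t)-\mu(t))=\sqrt m\int_0^1(t(s)-1)W_n(s)\frac{ds}{\lambda s}=-\frac{\sqrt\Lambda}{\lambda^2}\big(\Psi(W_n)+o_P(1)\big).$$

It remains to treat $t<a$. By (5.14) and summation by parts,
$$\sum_{1\le t<a}(t-1)(ng(t)-\mu(t))=O(na\gamma)=o(n\gamma/\lambda).$$
Replacing $K(t)$ by $\sum_{j=1}^n\chi_j(t)$ in this range costs $O(a^2)=o(\lambda^{-2})$. Cut $[1,n]$ into intervals of length $2a$, the last one possibly shorter. On each of them $\sum_j\chi_j(t)\le2a/t+1$, so each contributes at most $3a^2$ to $\sum_{1\le t<a}(t-1)\sum_j\chi_j(t)$. The variances of these contributions add up to $O(na^3)=o(\Lambda\lambda^{-4})$. By Lemma 2, applied to the odd and the even intervals separately, the fluctuation of the sum is $o_P(\sqrt\Lambda/\lambda^2)$. Altogether,
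$$\widehat\lambda/\lambda=1+\Lambda^{-1/2}\big(\Psi(W_n)+o_P(1)\big)+O_P(\gamma).\tag{5.15}$$

*Step 2: part (i).* Condition (C3) implies $k_np^2\to0$, and (5.15) gives $\zeta_n=\sqrt\rho\,\Psi(W_n)+o_P(1)$. If $\rho=0$, Theorem 2(i) completes the proof.

Let $\rho>0$, and let $a'$ be the base point used in Section 5.3. Put $s_n=\mu(a')/\mu(a)\to\rho$. The process $B_n$ constructed there equals $s_n^{-1/2}(W_n(s_ns)-sW_n(s_n))$. Lemmas 3 and 4 and formula (3.2) give the limit $\xi_\rho$.

*Step 3: shorter gaps.* From here on we prove (ii), so $\gamma=o(v^{-1/2})$. Increase $q'$, if necessary, so that $\varepsilon=q'p\sqrt v\to0$ and $v\alpha'=o(\varepsilon^2)$, where $\alpha'=\alpha_n(q')$. Put $t_1=2q'$, and note that $t_1<a$. We prove two claims. The first is
$$\sup_{t\ge t_1}|ng(t)-\mu(t)|=o(\sqrt v).\tag{5.16}$$
The second is that, for any deterministic probability measures $\pi_n$ on $[t_1,a]$,
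$$\int(Z(t)-Z(a))^2\,\pi_n(dt)\to^P0.\tag{5.17}$$

For $t\ge t_1$ let $\psi(t)=\sum_{j=1}^{q'}\chi_j(t)$, which is an indicator. Let $A$ be the event of no exceedance in $(t+2q',t+2q'+a]$. Then $|E\psi(t)\mathbf 1_A-q'g(t)H(a)|\le\alpha'$. The variables $\psi(t+a)$ and $\psi(t)\mathbf 1_A$ can differ only if there are exceedances both in $[1,q']$ and in $(t,t+2q']\cup(t+a,t+a+2q']$. This has probability at most $4(q'p)^2+\alpha'$. Hence
$$n|g(t+a)-g(t)H(a)|\le\sqrt v\,(4\varepsilon+2v\alpha'/\varepsilon)=o(\sqrt v).$$
By (3.1) and (5.14), $ng(t+a)=\mu(t)e^{-\lambda a}+o(\sqrt v)$ and $H(a)=e^{-\lambda a}+o(v^{-1/2})$. This proves (5.16). In particular, $g(t_1)-g(a)=o(p)$.

To prove (5.17), take one of the intervals of length at most $2a$ from Step 1. Cut it into $O(a/q')$ pieces of length $q'$, the last one possibly shorter. For $t\in[t_1,a]$ let $\phi_i$ be the sum of $\chi_j(t)-\chi_j(a)$ over the $i$th piece. It is an indicator with mean $o(q'p)$, and it vanishes unless the piece contains an exceedance. So $E\phi_i\phi_{i'}\le q'p\,E\phi_{i'}+\alpha'$ for $i'\ge i+2$. It follows that, uniformly in $t$,
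$$E\Big(\sum_i\phi_i\Big)^2=o(ap)+O(a^2\alpha'/q'^2)=o(ap)+O\big((ap)^2v\alpha'/\varepsilon^2\big)=o(ap).$$
The sum over the $O(n/a)$ intervals is $o(v)$. Apply Lemma 2 in $L^2(\pi_n)$ to the odd and the even intervals, and use (5.16) for the means. This gives (5.17).

*Step 4: part (ii).* Put $\zeta_n=\sqrt\Lambda(\beta-1)$, so that $\zeta_n=\Psi(W_n)+o_P(1)$ by (5.15). Since $\widehat\theta_I\to^P\theta<1$, we have $k<L$ with probability tending to one. Also,
$$k=\lfloor n\widehat\lambda L/N\rfloor=\Lambda+\sqrt\Lambda\,\zeta_n+O_P(1),\qquad\mu(0)=\Lambda+o(\sqrt\Lambda).$$
For fixed $x>0$ the integer $t_x=\lfloor x/(\lambda\sqrt\Lambda)\rfloor$ lies in $[t_1,a]$. Taking for $\pi_n$ the point mass at $t_x$, we get
$$K(t_x)-k=\sqrt\Lambda\,\big(W_n(1)-\zeta_n-x+o_P(1)\big).$$
The left side is nonpositive exactly when $\lambda\sqrt\Lambda\,T^*\le x$. The sequence $W_n(1)-\zeta_n$ is tight, so we may apply this on a fine finite grid of values of $x$, as in Ghosh (1971). We obtain
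$$\lambda\sqrt\Lambda\,T^*=\max\{W_n(1)-\zeta_n,0\}+o_P(1),$$
and therefore
$$\mu(T^*)-k=-\sqrt\Lambda\,\big(\max\{W_n(1),\zeta_n\}+o_P(1)\big).\tag{5.18}$$

For $T^*\le t<t_1$ we have $K(t_1)\le K(t)\le k$, so $Z(t)=O_P(1)$ uniformly in this range. Together with (5.17) for the uniform measure, this gives $\sum_{T^*\le t<a}Z(t)^2=O_P(a)$. Each value of $j(s)$ is taken on a set of measure at most $\widehat\lambda$. Hence the integral of $Z(T^*+j(s))^2$ over $\{s:T^*+j(s)<a\}$ is $O_P(\lambda a)=o_P(1)$. By (5.10) and Lemma 4, $Z(T^*+j(s))=W_n(s)+o_P(1)$ in $L^2[0,1]$.

Finally, with $j=j(s)$,
$$K(T^*+j)-ks=\sqrt m\,Z(T^*+j)+(\mu(T^*)-k)e^{-\lambda j}+k(e^{-\lambda j}-s).$$
Use (5.18) for the second term. For the third, use (5.9) with $\Lambda$ in place of $k_n$, and $\sqrt k\,\widehat\lambda\to^P0$. After division by $\sqrt k$, the expression becomes
$$W_n(s)-s\max\{W_n(1),\zeta_n\}-\zeta_ns\ln s+o_P(1)\qquad\text{in }L^2[0,1].$$
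By (5.6) and Lemma 3, the limit is $\xi_*$.

*Step 5: the means.* Integrating the covariance of $W$ gives $EW(s)\zeta=s(1-\frac12\ln^2s)$ and $E\zeta^2=2$. Since $\int_0^1s^2\ln^2s\,ds=-\int_0^1s^2\ln^3s\,ds=2/27$, the formula for $E\xi_\rho$ follows.

For $\xi_*$ put $D(s)=W(s)-sW(1)-\zeta s\ln s$ and $V=\zeta-W(1)$, so that $\xi_*=\int_0^1(D(s)-sV^+)^2ds$. Then $V$ is standard normal, $E\int_0^1D^2\,ds=13/54$, and
$$ED(s)V^+=\tfrac12ED(s)V=-\tfrac14s\ln^2s-s\ln s.$$
Thus $E\xi_*=13/54-5/27+1/6=2/9$. ∎

### 5.5 Proof of Theorem 4

*The model.* Let $D_i$ and $U_i$, $i\in\mathbb Z$, be independent. The $U_i$ are uniform on $(0,1)$, and the $D_i$ are nonnegative integers with $P\{D_i>t\}=\frac12(1+t)^{-1-\kappa}$ for $t=0,1,\dots$. Call $j$ *covered* if it lies in some interval $[i,i+D_i)$. Put $X_j=-U_j$ if $j$ is covered, and $X_j=U_j$ otherwise.

The variables $X_j$, $j\ge q$, are unchanged by deleting the intervals with $i\le0$, unless one of these intervals reaches $q$. Hence $\alpha(q)\le2\sum_{t\ge q}P\{D_0>t\}=O(q^{-\kappa})$.

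An index is uncovered with probability $\pi=\prod_{t\ge0}P\{D_0\le t\}>0$, and $p=\pi(1-u_n)$. Also $H(t)=Eu_n^{C_t}$, where $C_t$ is the number of uncovered indices in $[1,t]$. By the ergodic theorem $C_t/t\to\pi$. So (C1) holds with $\theta=1$ and $r_n=\lfloor1/p\rfloor$.

*The largest gaps.* Put $b_n=n^{1/(1+\kappa)}$ and $y=b_n/\ln^2n$. Call an interval *large* if $D_i>y$. Union bounds show that the following hold with probability tending to one:

- no large interval with $i\le0$ reaches a positive index;
- $\max_{1\le i\le n}D_i\le b_n\ln n$;
- the starting points of large intervals in $[1,n]$ are at distance more than $3b_n\ln n$ from one another and from $0$ and $n$.

Let $X_j'\ge X_j$ be the sequence obtained by deleting all large intervals, and put $h=\lceil\max(y,1/p)\rceil$. Each window of length $h$ contains an exceedance of $X'$ with probability at least $1/2$, and alternate windows are independent. By assumption $h\ln n=o(b_n)$. So for every $\varepsilon>0$, with probability tending to one, each window of length $\varepsilon b_n$ in $[1,n]$ contains an exceedance of $X'$.

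The exceedances of $X$ are those of $X'$ that lie outside the large intervals. Hence each large interval lies in a gap of its own, of length $D_i+O(\varepsilon b_n)$, and all other gaps are $O(\varepsilon b_n)$. For fixed $k$, the $k+1$ largest gaps divided by $b_n$ therefore have the same limit law as the $k+1$ largest of $D_1/b_n,\dots,D_n/b_n$. This is the law of $((2\Gamma_i)^{-1/(1+\kappa)})_{1\le i\le k+1}$, where the $\Gamma_i$ are the points of a unit Poisson process (Leadbetter et al. 1983).

*Divergence.* Since $\Gamma_i/i\to1$, a diagonal argument provides multiples of four $k\to\infty$, growing so slowly that $kp^2\to0$, $k=o(v)$ and
$$\frac{\ln y_{k/4}}{\ln y_{k/2}}=\frac{T_{L-k/4,L}-T^*}{T_{L-k/2,L}-T^*}\to^P2^{1/(1+\kappa)}+1>2.$$
This ratio does not depend on the value $\vartheta$ used in (1.1). So there is $\delta\in(0,1/4)$ such that, with probability tending to one, every $\vartheta$ satisfies $|y_{k/4}-1/4|>\delta$ or $|y_{k/2}-1/2|>\delta$. The $y_i$ are monotone in $i$, so at least $\delta k/4$ terms of (1.1) then exceed $\delta^2/4$. Thus $\inf_\vartheta\widetilde\omega_L^2(\vartheta)\ge\delta^3k/16$ with probability tending to one. ∎
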